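# WHAT A BIT OF STRUCTURE BUYS IN NETWORK CHANGE-POINT LOCALIZATION

Claude

*Autonomous unpublished manuscript*

## Abstract

Supplied structure can make a network change easier to locate. We ask how much structure is needed, and which structure of a given size is best. A helper who knows both edge-probability matrices, but not the change time, sends $B$ bits to an analyst who observes $T$ Bernoulli networks on $D$ vertex pairs. For density $\rho$ and Frobenius jump $\delta$, we prove that the minimax localization risk has order $\min\{T,\ \rho/\delta^2+D\rho^2/(T\delta^4+B\rho\delta^2)\}$, with no logarithmic loss. When the risk lies well between $1/\rho$ and $T$, we also determine its exact asymptotic constant for every $B$. Vertex partitions attain the optimal order over nearly the whole useful range of $B$, even for jumps with no block structure. The optimal constant requires a different kind of advice. When the bits and the total signal-to-noise ratio are both proportional to $D$, advice that specifies a low-rank representation retaining any fixed fraction of the jump is strictly suboptimal, and we compute the exact loss. The optimum is attained by a hash of the jump that is decoded using the data.

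## 1 Introduction

Community labels, a choice from a library of summaries, and the weights of a frozen encoder all carry information about a change before the data are analyzed. Anonymous (2027) showed that such information can alter the localization rate. Without it, the minimax error is $\min\{T,\ \rho/\delta^2+D\rho^2/(T\delta^4)\}$ up to logarithms. If the jump is known to be constant on $d$ given cells, $D$ can be replaced by $d$.

That comparison takes the structure as given and places no limit on how much it reveals. We fix its description length at $B$ bits and optimize over everything else. The resulting rate is

$$R_B=\min\left\{T,\ \frac{\rho}{\delta^2}\left(1+\frac{D}{\lambda+B}\right)\right\},\qquad \lambda=\frac{T\delta^2}{\rho}.\tag{1}$$

Thus one bit of the best possible structure is worth a constant amount of total signal-to-noise ratio.

The theory of fixed representations suggests spending the bits on a map that retains as much of the jump as possible. This gives the right order but the wrong constant. The data already reveal part of the jump direction, and a map that works on its own spends bits describing that part again.

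**Contributions.** Theorem 2 proves (1) in finite samples. Proposition 4 shows that vertex partitions describe arbitrary jumps with order-optimal efficiency. Our main results are Theorems 5–6. The first gives the exact asymptotic minimax risk for every budget. The second gives the exact risk when the advice must also retain a prescribed fraction of the signal, and this risk increases with the fraction. Already at $B=0$, we remove the logarithms and the condition $T\rho\gtrsim\log T$ from the upper rate of Anonymous (2027) and identify the minimax constant.

**Related work and scope.** Korostelev & Lepski (2008) and Fischer & Picard (2020) study dimension-dependent localization rates in Gaussian models, and Wang et al. (2021) treat sparse networks. Wang & Shao (2023) derive the limit law of a U-statistic estimator in the dimension-dominated regime. Reale et al. (2026) obtain sharp error exponents for Gaussian panels with known direction, known support, or unknown support. These works do not optimize over the side information.

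The closest helper model is that of Wetterwald et al. (2026), who estimate a scalar parameter and use the data to choose among cells sharing a message. Our efficiency formulas are the Gaussian distortion formulas of Wyner & Ziv (1976) and Heegard & Berger (1985), and our codes use their binning and layering. We prove that these formulas govern worst-case change-point localization, where the analyst need not reconstruct the jump and may use any nonlinear statistic. The converse adapts the pinning idea of Montanari (2008) and Raghavendra & Tan (2012). The limiting Brownian experiment is classical (Ibragimov & Has'minskii, 1981; Rubin & Song, 1995).

## 2 Model and Projected Scan

Let $n\ge3$ and $D=\binom n2$. The edge vectors $Y_1,\dots,Y_T\in\{0,1\}^D$ have independent entries, with mean $p_1$ for $t\le\tau$ and mean $p_2$ afterwards. Fix $\eta\in(0,1/2)$, and assume $\eta T\ge2$ and $0<\rho\le1/2$. Write

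$$\Delta=p_2-p_1,\qquad s=\|\Delta\|,\qquad \theta=\Delta/s,\qquad \sigma^2=\rho(1-\rho).$$

We use the class $\mathcal Q$ of Anonymous (2027): all edge probabilities lie in $[\rho/2,\rho]$, the jump satisfies $2s^2=\delta^2$, and $\tau\in[\eta T,(1-\eta)T]$. Constants $c,C$ depend only on $\eta$.

A *$B$-bit scheme* consists of a message $W=W(p_1,p_2,\omega)\in\{1,\dots,2^B\}$ and an estimator $\widehat\tau(Y,W,\omega)$. Here $\omega$ is a public random seed independent of the data. Both parties know $(n,T,\rho,\delta,\eta)$, and the helper sees neither $\tau$ nor $Y$. Define

$$M_B=\inf_{B\text{-bit schemes}}\ \sup_{\mathcal Q}\ \mathbb E|\widehat\tau-\tau|.$$

This covers an oracle choice among $2^B$ representations. It also covers any encoder that fits in $B$ bits and is trained on arbitrarily many auxiliary draws from the two regimes.

Our finite-sample bounds use one scan. Put $m=\lfloor\eta T/2\rfloor$. Given a direction $v$, let $\widehat\mu$ be the average of $\langle v,Y_t\rangle$ over $t\in(m,2m]\cup(T-2m,T-m]$, and take

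$$\widehat\tau_v\in\arg\min_{2m\le k\le T-2m}\ \sum_{t=2m+1}^k\{\langle v,Y_t\rangle-\widehat\mu\}.$$

**Lemma 1 (Projected scan).** *If $v$ is independent of $Y_{m+1},\dots,Y_{T-m}$, then on the event $\langle v,\Delta\rangle>0$,*

$$\mathbb E\big[|\widehat\tau_v-\tau|\,\big|\,v\big]\le C\rho\|v\|^2/\langle v,\Delta\rangle^2.$$

## 3 Finite-Sample Localization with Advice

**Theorem 2 (Minimax rate for every budget).** *A scheme without a seed achieves $M_B\le CR_B$. If $\delta\le\rho\sqrt{2D}/4$ and $R_B\ge C$, then $M_B\ge cR_B$.*

Table 1 lists the three regimes. Its first row uses the fact that $R_B\asymp T$ when both $\lambda$ and $B$ are $O(n)$.

**Table 1:** What a budget buys under the conditions of Theorem 2.

| Budget | Order of $M_B$ | Consequence |
|---|---|---|
| $B\lesssim n+\lambda$ | $R_0$ | no gain in order |
| $n+\lambda\lesssim B\lesssim D$ | $\min\{T,\ D\rho/(B\delta^2)\}$ | advice supplies the direction |
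| $B\gtrsim D$ | $\min\{T,\ \rho/\delta^2\}$ | dimension cost disappears |

A partition into boundedly many communities takes $O(n)$ bits. It therefore cannot improve the worst-case order, even when chosen with full knowledge of the jump. The gain from aligned blocks comes from the promise that the jump is block-constant. The next statement shows how restrictive any such promise must be.

**Corollary 3 (Easy classes are exponentially small).** *Under the lower-bound conditions of Theorem 2, let $\mathcal A\subset\{-1,1\}^D$ have at least $2^{D-B}$ elements. Restrict $\mathcal Q$ to $p_1=(3\rho/4)\mathbf 1$ and $\Delta=sS/\sqrt D$ with $S\in\mathcal A$. The minimax risk over this class, without advice, is at least $cR_B$.*

**Proof mechanism.** The information about $\tau$ in one snapshot is an increment of a convex sequence of divergences. Strong data processing shows that $B$ bits about the signs add at most $CB\delta^2/(\rho D)$ to our bound on this increment, even if they make the signs strongly dependent (Appendix B).

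## 4 What Vertex Partitions Provide

For a vertex partition, let $F$ be the normalized block map. It sums the edges in each nonempty block pair and divides by the square root of their number.

**Proposition 4 (Every jump has an efficient partition).** *If $C\log^2n\le K\le n$, every $\Delta\in\mathbb R^D$ admits a partition into at most $K$ classes with*

$$\|F\Delta\|^2\ge c\,\frac{K^2+n\log K}{n^2}\,\|\Delta\|^2.$$

*The labels and a quantized direction of $F\Delta$ take $B\asymp K^2+n\log K$ bits and give risk at most $CD\rho/(B\delta^2)$.*

Weighted block sums thus attain the advice-dominated rate from $B\asymp n\log\log n$ to $B\asymp n^2$. In this range, any other encoder can improve on them by at most a constant factor.

## 5 Exact Risk and the Cost of Retained Signal

All parameters except $\eta$ may now vary with $n$. Define

$$\alpha=\frac{\eta(1-\eta)Ts^2}{\sigma^2D},\qquad \beta=\frac BD,\qquad \mathcal E_B=1-\frac{4^{-\beta}}{1+\alpha},\qquad r=\frac{\sigma^2}{s^2\mathcal E_B}.$$

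We assume

$$D\to\infty,\qquad \rho r\to\infty,\qquad r/T\to0.\tag{2}$$

The second condition says that each edge appears many times on the localization scale. The third says that consistent localization is possible.

**Theorem 5 (Exact minimax risk).** *Under (2), for any sequence of budgets,*

$$M_B=(4\ln2+o(1))\,r=(1+o(1))\,\frac{8\ln2\cdot\rho(1-\rho)}{\delta^2}\left(1-\frac{4^{-B/D}}{1+\alpha}\right)^{-1}.$$

Without advice this reads

$$M_0\sim8\ln2\left\{\frac{\sigma^2}{\delta^2}+\frac{2D\sigma^4}{\eta(1-\eta)T\delta^4}\right\}.$$

If $\alpha+\beta\to0$, then $\mathcal E_B\sim\alpha+2\beta\ln2$. One bit is then worth $4\ln2\cdot\sigma^2/\{\eta(1-\eta)\delta^2\}$ additional snapshots.

We next require the advice to specify a representation. A sequence of schemes *retains the fraction $a$* if there are linear maps $F=F(W,\omega)$, with $\|F\|_{\rm op}\le1$ and rank at most $d=o(D)$, such that

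$$\liminf\ \inf_{\mathcal Q}\ \mathbb E\|F\Delta\|^2/\|\Delta\|^2\ge a.$$

The estimator still has access to all raw edges.

**Theorem 6 (Retention raises the minimax risk).** *Assume (2), $\alpha\to\alpha_0\in(0,\infty)$ and $\beta\to\beta_0\in(0,\infty)$. Put*

$$\mathcal E_B(a)=1-\frac{4^{-\beta}}{1+(1-a)\alpha}.$$

*Every sequence of $B$-bit schemes retaining $a\in[0,1]$ has worst-case risk at least*

$$(4\ln2-o(1))\,\frac{\sigma^2}{s^2\mathcal E_B(a)}.$$

*For $0\le a\le1-4^{-\beta_0}$, this bound is attained by schemes retaining $a$ with maps of rank one.*

Since $\mathcal E_B(a)$ is strictly decreasing in $a$, an asymptotically minimax scheme retains no positive fraction. For example, take $\alpha=1$ and half a bit per vertex pair. The efficiency is $1/2$ without advice, $2/3$ with the best advice retaining half the signal, and $3/4$ with unrestricted advice.

**Proof mechanism.** An entropy bound limits the squared norm of the posterior mean of $\theta$ to $\mathcal E_B$ on average. This alone does not bound the risk, because advice could help a nonlinear scan while leaving that mean at zero. We therefore give the analyst $o(T)$ extra labelled snapshots. For a suitable number of them, the data near the change are close in total variation to independent Bernoulli data whose jump is the posterior mean (Appendix D). For the upper bound, the helper sends a hash of a quantized direction. The analyst decodes it from snapshots far from the change and scans those near it (Appendix E).

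## 6 Discussion

Description length puts partitions, libraries and frozen encoders on a common scale. On that scale, structure improves the worst-case order only when it supplies many more than $n+T\delta^2/\rho$ bits. Retained signal is a sound design criterion for rates, but maximizing it gives the wrong constant. Our optimal analyst does end with a direction that retains signal. That direction is computed from the advice and the data together, and the advice alone does not determine it.

**Limitations.** We treat one change, independent edges and fixed trimming. The schemes attaining the exact constant use a public seed, known $(\rho,\delta)$, and exponential-time coding. Constants outside (2) are not determined, and the regime of Theorem 6 requires $T\rho\gg D$. The results concern the worst case over jumps, so they allow short advice to be very effective on a small class.

## References

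R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability*, 4:925–939, 1976.

Anonymous. What structure buys in network change-point localization. Submission to ICLR, 2027.

D. Dufresne. The distribution of a perpetuity, with applications to risk theory and pension funding. *Scandinavian Actuarial Journal*, 39–79, 1990.

A. Fischer and D. Picard. On change-point estimation under Sobolev sparsity. *Electronic Journal of Statistics*, 14:1648–1689, 2020.

C. Heegard and T. Berger. Rate distortion when side information may be absent. *IEEE Transactions on Information Theory*, 31:727–734, 1985.

J. Hoffmann-Jørgensen. Sums of independent Banach space valued random variables. *Studia Mathematica*, 52:159–186, 1974.

I. A. Ibragimov and R. Z. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

A. Korostelev and O. Lepski. On a multi-channel change-point problem. *Mathematical Methods of Statistics*, 17:187–197, 2008.

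A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19:385–403, 2008.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

M. Reale, C. Price, and B. Robertson. Sharp sparsity transitions for dating common mean breaks in panels. arXiv:2612.49789, 2026.

H. Rubin and K.-S. Song. Exact computation of the asymptotic efficiency of maximum likelihood estimators of a discontinuous signal in a Gaussian white noise. *Annals of Statistics*, 23:732–739, 1995.

D. Wang, Y. Yu, and A. Rinaldo. Optimal change point detection and localization in sparse dynamic networks. *Annals of Statistics*, 49:203–232, 2021.

R. Wang and X. Shao. Dating the break in high-dimensional data. *Bernoulli*, 29:2879–2901, 2023.

M. Wetterwald, O. Shayevitz, and M. Wigger. Estimation with quantized parameter side-information. arXiv:2610.11960, 2026.

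A. D. Wyner and J. Ziv. The rate-distortion function for source coding with side information at the decoder. *IEEE Transactions on Information Theory*, 22:1–10, 1976.

## A Finite-Sample Upper Bounds

### A.1 Proof of Lemma 1

Condition on $v$, and put $\kappa=\langle v,\Delta\rangle$ and $V=\rho\|v\|^2$. By Chebyshev's inequality, $\widehat\mu$ differs from $\langle v,p_1+p_2\rangle/2$ by more than $\kappa/4$ with probability at most $8V/(m\kappa^2)$. This event contributes at most $CV/\kappa^2$ to the risk.

Otherwise, $|\widehat\tau_v-\tau|=k$ forces the centered sum of the $k$ intervening projections to have magnitude at least $k\kappa/4$. Rescale by $4/\kappa$ and treat each side of $\tau$ separately. It suffices to show $\mathbb EL\le C\nu$, where $L=\sup\{k\ge0:|S_k|\ge k\}$ and $S$ is a walk with i.i.d. centered steps $\xi$ of variance $\nu$.

We use the stopping argument of Hoffmann-Jørgensen (1974). Suppose $|S|$ reaches $N/2$ by time $N$ with all steps smaller than $N/6$ in magnitude. Then it reaches $N/6$, and the walk restarted at that time also reaches $N/6$. Kolmogorov's inequality gives

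$$\mathbb P(N/2\le L<N)\le N\,\mathbb P(|\xi|\ge N/6)+\min\{1,(36\nu/N)^2\}.$$

Multiply by $N$ and sum over $N=2,4,8,\dots$. Each of the two sums is at most $C\nu$. □

### A.2 Upper bound in Theorem 2

Without advice, let $v$ be the mean of the last $m$ snapshots minus the mean of the first $m$. Then

$$\mathbb P(\langle v,\Delta\rangle<s^2/2)\le\frac{8\rho}{ms^2},\qquad \mathbb E\|v\|^2\le s^2+\frac{2D\rho}m.$$

Lemma 1 gives risk at most $C(\rho/\delta^2)(1+D/\lambda)$. This suffices when $B\le\lambda$, since the loss never exceeds $T$.

Suppose $B>\lambda$ and $B\ge2\log_2D+6$. Put $k=\min\{D,\lfloor B/6\rfloor\}$ and split the coordinates into $\lceil D/k\rceil$ groups of size at most $k$. One group carries squared jump at least $ks^2/(2D)$. The unit sphere of $\mathbb R^k$ has a $1/2$-net of size at most $5^k$, and every unit vector has inner product at least $7/8$ with a net point. The helper names the group and the net point, using at most $D5^k\le2^B$ messages. Lemma 1 gives risk at most $C(\rho/\delta^2)(1+D/B)$.

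Finally, if $\lambda<B<2\log_2D+6$, then $R_B\ge T\min\{1,D/(2B^2)\}\ge cT$, and the bound is trivial. □

### A.3 Proof of Proposition 4

By averaging, some set of $K-1$ vertices spans at least a fraction $(K-1)(K-2)/\{n(n-1)\}$ of $\|\Delta\|^2$. Making these vertices singletons and pooling the others retains a fraction at least $cK^2/n^2$.

For the other term, put $k=\lfloor\frac12\log_5K\rfloor$. Let $S$ contain the $k$ vertices with the largest values of $\sum_j\Delta_{ij}^2$, and make them singletons. Edges touching $S$ carry at least $(k/n)\|\Delta\|^2$, and edges inside $S$ are retained fully.

For $i\notin S$, put $x_i=(\Delta_{ij})_{j\in S}$ and $M=\max_i\|x_i\|$. Pool the vertices with $\|x_i\|\le M/\sqrt{2n}$. They carry at most half of $\sum_i\|x_i\|^2$. Classify the remaining vertices by the dyadic range of $\|x_i\|$ and the net point nearest to $x_i/\|x_i\|$. The total number of classes is at most $k+1+\sqrt K\log_2(2n)\le K$.

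For each of these remaining classes $A$, the block pairs between $A$ and the singletons retain

$$|A|\,\|\bar x_A\|^2\ge|A|\left(\tfrac78\min_{i\in A}\|x_i\|\right)^2\ge\left(\tfrac7{16}\right)^2\sum_{i\in A}\|x_i\|^2.$$

This partition therefore retains a fraction at least $ck/n$. Take the better of the two partitions.

The helper sends the labels and a net point $u$ for the direction of $F\Delta$, which has dimension at most $K^2$. The rows of $F$ are orthonormal, so Lemma 1 with $v=F^\top u$ gives the risk bound. □

## B Proof of the Finite-Sample Lower Bound

We use the sign family of Anonymous (2027) with an arbitrary prior. Put $p=3\rho/4$, $p_1=p\mathbf 1$ and $p_2=p_1+sS/\sqrt D$. These parameters are admissible by the condition on $\delta$. Let $S\sim\pi$, and set

$$\chi=\frac{s^2}{Dp(1-p)},\qquad \mathcal I=\mathrm{KL}(\pi\,\|\,\text{uniform}).$$

Let $P_\pi^j$ be the mixture law of $j$ post-change snapshots, $P_0^j$ the law of $j$ baseline snapshots, and $f(j)=\mathrm{KL}(P_\pi^j\|P_0^j)$.

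**Convexity.** The increment $f(j+1)-f(j)$ is the expected divergence from $P_0^1$ of the predictive law given $j$ snapshots. By exchangeability and convexity of divergence, it is nondecreasing in $j$ and at most $D\chi$. Take two change locations $u$ apart with a common suffix of length $b$. The divergence of the earlier-change mixture from the later-change mixture equals

$$f(b+u)-f(b)\le u\min\{D\chi,\ f(2T)/T\}.\tag{3}$$

**Strong data processing.** Let $N=2T$. For one edge, let $P_\pm$ be the laws of its $N$ observations under the two signs. Put $Q=(P_++P_-)/2$ and $g=(P_+-P_-)/(P_++P_-)$. The function $g$ is the posterior mean of a uniform sign. The mutual information between that sign and the observations is at most $N\chi$, so Pinsker's inequality gives $\mathbb E_Qg^2\le2N\chi$.

A sign law $\nu$ with mean $x$ produces the output law $(1+xg)Q$. Its divergence from $Q$ is at most

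$$x^2\,\mathbb E_Qg^2\le4N\chi\,\mathrm{KL}(\nu\,\|\,\text{uniform}).$$

We tensorize as in Ahlswede & Gács (1976). Writing $Z_e$ for the observations of edge $e$, the chain rule and convexity give

$$\mathrm{KL}(P_\pi^N\|Q^{\otimes D})\le\sum_e\mathbb E\,\mathrm{KL}\big(\mathcal L(Z_e\mid S_{<e})\,\|\,Q\big)\le4N\chi\,\mathcal I.$$

**Changing the reference law.** Let $\Lambda=dQ^{\otimes D}/dP_0^N$. Direct calculation gives

$$\mathbb E_{Q^{\otimes D}}\Lambda=\left\{\tfrac12(1+\chi)^N+\tfrac12(1-\chi)^N\right\}^D\le\exp(DN^2\chi^2/2).$$

By the variational formula for divergence,

$$f(N)=\mathrm{KL}(P_\pi^N\|Q^{\otimes D})+\mathbb E_{P_\pi^N}\ln\Lambda\le2\,\mathrm{KL}(P_\pi^N\|Q^{\otimes D})+DN^2\chi^2/2.$$

Hence (3) is at most

$$u\chi\min\{D,\ 16\,\mathcal I+2DT\chi\}.\tag{4}$$

**Proof of Theorem 2 and Corollary 3.** For the theorem, draw $S$ uniformly and apply (4) to its conditional law given $(W,\omega)$. The expectation of $\mathcal I$ is $I(S;W,\omega)\le B\ln2$. For the corollary, take $\pi$ uniform on $\mathcal A$, so that $\mathcal I\le B\ln2$.

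In both cases the joint divergence is at most $Cu(\delta^2/\rho)\min\{1,(B+\lambda)/D\}$. With $u=\lfloor cR_B\rfloor\ge1$, two admissible locations exist and the divergence is at most $1/8$. The total variation distance is then at most $1/4$, so the average risk at the two locations is at least $3u/8$. □

## C Preliminaries for the Exact Risk

We have $\mathcal E_B\asymp\min\{1,\alpha+\beta\}$ and $\alpha D\asymp\lambda$. Under (2), $\lambda\mathcal E_B\asymp T/r\to\infty$. Also $D\mathcal E_B^2\gtrsim\min\{D,\lambda\mathcal E_B\}$ and $s^2\mathcal E_B=\sigma^2/r$. Therefore

$$\alpha D\to\infty,\quad \sqrt D\,\mathcal E_B\to\infty,\quad s\sqrt{\mathcal E_B}=o(\rho),\quad sD^{-1/4}=o(\rho),\quad T\rho\to\infty.\tag{5}$$

By passing to subsequences, we may assume that $\alpha$ and $\beta$ converge in $[0,\infty]$.

Let $U$ be the uniform law on the unit sphere of $\mathbb R^D$, and put $\mathrm{cap}(t)=U\{\theta:\theta_1\ge t\}$.

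**Lemma 7 (Spherical entropy and caps).** *A law $\nu$ on the sphere with mean $m$ satisfies*

$$\mathrm{KL}(\nu\|U)\ge-\tfrac{D-1}2\ln(1-\|m\|^2).$$

*For $0\le t<1$,*

$$(2D)^{-1}(1-t^2)^{(D-1)/2}\le\mathrm{cap}(t)\le(1-t^2)^{(D-1)/2}.$$

*Proof.* One coordinate under $U$ has density $c_D(1-x^2)^{(D-3)/2}$, with $c_D\ge1/2$. Put $b=\|m\|$, which we may take below one. The substitution $y=(x-b)/(1-bx)$ shows that

$$g(\theta)=\left\{\frac{1-b^2}{(1-\langle m,\theta\rangle)^2}\right\}^{(D-1)/2}$$

is a probability density with respect to $U$. Thus $\mathrm{KL}(\nu\|U)\ge\mathbb E_\nu\ln g$, and Jensen's inequality proves the first claim. Applying it to the uniform law on a cap gives the upper cap bound. For the lower bound, integrate $c_Dx(1-x^2)^{(D-3)/2}$ over $[t,1]$. □

Let $\Gamma$ be a two-sided Brownian motion and $Z(t)=\exp\{\Gamma(t)-|t|/2\}$. Let $\zeta$ be the median of the density proportional to $Z$. Let $\psi_A(x)$ be the Bayes absolute risk for a location $y$, uniform on $[0,A]$, given the observation $\sqrt x\,\mathbf 1\{t>y\}\,dt+d\Gamma(t)$ on $[0,A]$. The next lemma concerns this classical experiment and is included for completeness.

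**Lemma 8 (Brownian risk).** *We have $c_*:=\mathbb E|\zeta|=4\ln2$. For each $\varepsilon\in(0,1)$ there is an $A$ such that $\psi_A(x)\ge(1-\varepsilon)c_*(2-x)$ for all $x\ge0$.*

*Proof.* Dufresne's (1990) identity states that $2/\int_0^\infty Z$ is standard exponential. For $t\ge0$, put $X_t=Z(t)^{-1}\int_{-\infty}^tZ$. Independence of increments gives

$$\mathbb P(\zeta>t)=\mathbb E\{1-\exp(-2/X_t)\}.$$

By Itô's formula, $dX=(1+X)\,dt-X\,d\Gamma$. This diffusion has scale density $y^{-2}\exp(2/y)$ and speed density $2\exp(-2/y)$. Its expected occupation density at $y$, starting from $x$, is therefore

$$\{\exp(2/\max(x,y))-1\}\exp(-2/y).$$

Since $2/X_0$ is standard exponential, averaging over $X_0$ gives $(2/y)\exp(-2/y)$. By symmetry of $\zeta$ and the substitution $w=2/y$,

$$\mathbb E|\zeta|=4\int_0^\infty\frac{\exp(-w)-\exp(-2w)}w\,dw=4\ln2.$$

At $x=1$, the error of the Bayes rule has the law of the median of $Z$ restricted to $[-y,A-y]$. Fatou's lemma gives $\psi_A(1)\ge(1-\varepsilon)c_*$ for all $A$ beyond some $A_0$. Scaling gives $\psi_A(x)=\psi_{Ax}(1)/x=A\psi_1(Ax)$.

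If $Ax\ge A_0$, use $1/x\ge2-x$. Otherwise, note that $\psi_1$ is continuous and positive on $[0,A_0]$, so $A\psi_1(Ax)\ge2c_*$ once $A$ is large. □

## D Lower Bounds in Theorems 5 and 6

In this appendix, $\mathcal E$ denotes $\mathcal E_B$ for Theorem 5 and $\mathcal E_B(a)$ for Theorem 6, and $r=\sigma^2/(s^2\mathcal E)$. For Theorem 5, set $a=d=0$.

Draw $\theta$ from $U$ conditioned on $\|\theta\|_\infty\le D^{-1/4}$. This event has probability tending to one by Lemma 7, so the prior has divergence $o(1)$ from $U$. Put

$$p=\rho-sD^{-1/4},\qquad p_1=p\mathbf 1-\eta s\theta,\qquad p_2=p\mathbf 1+(1-\eta)s\theta.$$

By (5), these probabilities are admissible and equal $\rho(1+o(1))$ uniformly. Reale et al. (2026) center the baseline in the same way in their Gaussian lower bounds.

### D.1 How much of the direction can be learned

**Lemma 9 (Posterior energy).** *Let $\mathcal G$ be generated by $(W,\omega)$, $i$ pre-change snapshots and $j$ post-change snapshots, where $i/T\to1-\eta$ and $j/T\to\eta$. Then*

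$$q:=\mathbb E\|\mathbb E(\theta\mid\mathcal G)\|^2\le(1+o(1))\,\mathcal E.$$

*Proof.* If $\alpha\to\infty$, use $q\le1$. Otherwise, let $N\in\mathbb Z^{2D}$ collect the edge counts in the two samples. These counts are sufficient. Put $I_N=I(\theta;N\mid W,\omega)$. Lemma 7, Jensen's inequality and the chain rule give

$$-\tfrac{D-1}2\ln(1-q)\le o(1)+B\ln2+I_N.\tag{6}$$

Note also that

$$s^2\{i\eta^2+j(1-\eta)^2\}/\sigma^2=(1+o(1))\,\alpha D.\tag{7}$$

If $\alpha\to0$, bound $I_N$ by the average divergence from the model in which every probability equals $p$. For $x=o(\rho)$, we have $\mathrm{KL}(\mathrm{Bern}(p+x)\|\mathrm{Bern}(p))=(1+o(1))x^2/(2\sigma^2)$. Thus (7) gives $I_N\le(1+o(1))\frac D2\ln(1+\alpha)$.

Now suppose $\alpha$ has a positive finite limit. Given $\theta$, the counts are independent binomials with diverging variances. By the local limit theorem and Fatou's lemma, a count of variance $v$ has entropy at least $\frac12\ln(2\pi\mathrm ev)-o(1)$, uniformly.

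To bound $H(N\mid W,\omega)$ from above, add independent uniform noise on $[0,1]$ to each count and apply the Gaussian maximum-entropy bound. Divide the two groups of counts by $\sigma\sqrt i$ and $\sigma\sqrt j$. The conditional covariance then becomes a diagonal matrix with entries $1+o(1)$, plus $gg^\top\otimes\Sigma$, where

$$g=(s/\sigma)\big(-\eta\sqrt i,\ (1-\eta)\sqrt j\big),\qquad \Sigma=\mathrm{Cov}(\theta\mid W,\omega).$$

Subtracting the two entropy bounds and using (7), we obtain

$$I_N\le\tfrac12\,\mathbb E\ln\det(I+\alpha D\Sigma)+o(D).$$

Let $\Pi$ project onto a $d$-dimensional space containing the rows of $F$, and put $t=\mathbb E(\|\theta-\Pi\theta\|^2\mid W,\omega)$. Since $\|\Pi\theta\|\ge\|F\theta\|$, we have $\mathbb Et\le1-a+o(1)$. Hadamard's inequality in a basis adapted to $\Pi$, followed by concavity, gives

$$\ln\det(I+\alpha D\Sigma)\le d\ln(1+\alpha D/d)+D\ln(1+\alpha t).$$

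The first term is $o(D)$, and is absent if $d=0$. Hence $I_N\le\frac D2\ln\{1+(1-a)\alpha\}+o(D)$.

In both cases, (6) yields $-\ln(1-q)\le-(1+o(1))\ln(1-\mathcal E)$. The claim follows from concavity of $x\mapsto1-\exp(-x)$. □

### D.2 Reduction to a known jump

Fix $\varepsilon$ and take $A$ from Lemma 8. Put $u=\lceil Ar\rceil$ and $t_0=\lfloor(1-\eta)T\rfloor-u$. Let $\tau=t_0+k$, with $k$ uniform on $\{0,\dots,u\}$ and independent of $(\theta,\omega)$. We call $(t_0,t_0+u]$ the window.

Given $\theta$, generate two infinite independent streams of snapshots with means $p_1$ and $p_2$. Let $\mathcal G_l$ be generated by $(W,\omega)$, the first $t_0+lu$ snapshots of the first stream, and the first $T-t_0-u+lu$ of the second. Put $m_l=\mathbb E(\theta\mid\mathcal G_l)$ and $L=\lfloor\sqrt{T/r}\rfloor$.

Then $L\to\infty$ and $Lu=o(T)$, so Lemma 9 applies to $\mathcal G_L$. By orthogonality of martingale increments, some deterministic $l<L$ satisfies

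$$\mathbb E\|m_{l+1}-m_l\|^2\le2\mathcal E/L,\qquad \mathbb E\|m_l\|^2\le(1+o(1))\mathcal E.\tag{8}$$

Give the analyst $\mathcal G_l$. Fill the window with the next $k$ snapshots of the first stream, followed by the next $u-k$ of the second. This experiment contains the original one. For each fixed $k$, the window is $\mathcal G_{l+1}$-measurable.

Define a surrogate experiment with the same $\mathcal G_l$. Given $\mathcal G_l$, its window entries are independent Bernoulli variables whose means have $m_l$ in place of $\theta$.

To compare the two experiments, fix $k$ and reveal the $uD$ window entries one at a time. In the true experiment, an entry on edge $e$ has predictive probability $p+ws\widetilde m_e$, with $w\in\{-\eta,1-\eta\}$. Here $\widetilde m_e$ is the conditional mean of $\theta_e$ given a $\sigma$-field between $\mathcal G_l$ and $\mathcal G_{l+1}$. Therefore

$$\mathbb E(\widetilde m_e-m_{l,e})^2\le\mathbb E(m_{l+1,e}-m_{l,e})^2.$$

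Use the chain rule and $\mathrm{KL}(\mathrm{Bern}(x)\|\mathrm{Bern}(y))\le(x-y)^2/\{y(1-y)\}$. Uniformly in $k$, the divergence of the true experiment from the surrogate is at most

$$\frac{2us^2}{\sigma^2}\,\mathbb E\|m_{l+1}-m_l\|^2\le\frac{4u}{rL}\to0.$$

Estimators may be restricted to $[t_0,t_0+u]$, so the two Bayes risks differ by $o(r)$.

### D.3 Risk of the surrogate

Condition on $\mathcal G_l$ and put $x=\|m_l\|^2/\mathcal E$. Both regime means are now known, and their difference $sm_l$ has entries $o(\rho)$.

Consider any sequence of such means with $x\to x_0\le2$. The log-likelihood ratio of one snapshot has mean $\mp(x_0+o(1))/(2r)$ in the two regimes and variance $(x_0+o(1))/r$. Its independent edge summands are uniformly $o(1)$. By the Lindeberg functional limit theorem, the log-likelihood process on the time scale $r$ converges to that of the experiment defining $\psi_A(x_0)$.

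The posterior median is a continuous functional at the limit, and the rescaled loss is bounded. The conditional Bayes risk is therefore $r\{\psi_A(x)+o(1)\}$, uniformly over $x\le2$. By Lemma 8, it is at least

$$r\{(1-\varepsilon)c_*(2-x)-o(1)\}.$$

This bound is trivial for $x>2$. Take expectations, use $\mathbb Ex\le1+o(1)$ from (8), and let $\varepsilon\downarrow0$. □

## E Upper Bounds in Theorems 5 and 6

We work along an arbitrary sequence of parameters in $\mathcal Q$, which makes the conclusions uniform. Here $r=\sigma^2/(s^2\mathcal E_B)$. Fix a small $\varepsilon>0$.

### E.1 A preliminary window

Reserve $\lfloor\varepsilon B\rfloor$ bits for the deterministic advice of Appendix A.2. Apply that estimator, with trimming $\eta/2$, to each residue class of times modulo three. After rescaling, the three estimates are independent and have risk at most $C_\varepsilon r$. By Markov's inequality, their median $\widetilde\tau$ satisfies

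$$\mathbb P(|\widetilde\tau-\tau|>y)\le3(C_\varepsilon r/y)^2.\tag{9}$$

Put $H=\lceil\sqrt{rT}\rceil$, and divide time into cells of length $H$ with a uniform random offset. The window consists of the cell containing $\widetilde\tau$ and its two neighbors. The points $\widetilde\tau$ and $\tau$ lie in different cells with probability at most $\mathbb E|\widetilde\tau-\tau|/H\to0$.

For statements about convergence in probability or in law, we may therefore use the window built from $\tau$ and condition on the offset. The window is then deterministic.

Set aside the first and last $H$ snapshots. From the remaining snapshots, let $\widehat\Delta$ be the mean after the window minus the mean before it.

### E.2 Decoding a direction

Call a random vector $z$ a *probe of strength $h$* if

$$\langle z,\theta\rangle=1+o_P(1),\qquad \|z^\perp\|^2\le\frac{1+o_P(1)}h,\qquad \sum_ez_e^2|\theta_e|=O_P\Big(1+\frac1{h\sqrt D}\Big).\tag{10}$$

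Here $z^\perp$ is the component orthogonal to $\theta$, and $h$ is a deterministic sequence.

**Lemma 10 (Building probes).**

*(i) The vector $\widehat\Delta/s$ is a probe of strength $\alpha$.*

*Suppose next that the analyst has a probe $z_0$ of strength $h$. Let $B'=\beta'D$ further bits and a fresh seed be available, with $B'/\ln D\to\infty$.*

*(ii) The analyst can obtain strength $h+k$ with $k\sim4^{\beta'}-1$. The message and seed alone determine a unit vector $v$ such that $\langle v,\theta\rangle^2\ge k/(1+k)$ with probability tending to one.*

*(iii) If $h$ and $\beta'$ have positive finite limits, the analyst can obtain strength $h+k$ for any constant $0<k<\lim(1+h)(4^{\beta'}-1)$.*

*Proof.* For (i), the vector $\xi=\widehat\Delta/s-\theta$ has independent centered coordinates with variances at most $(1+o(1))/(\alpha D)$. Since $T\rho\to\infty$, their fourth moments are at most $C/(\alpha D)^2$. Chebyshev's inequality gives the first two conditions in (10). Markov's inequality and $\|\theta\|_1\le\sqrt D$ give the third.

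**Encoding.** For (ii) and (iii), put $b=\sqrt{k/(1+k)}$. The seed contains independent vectors $v_1,v_2,\dots\sim U$, with independent uniform labels in $\{1,\dots,2^{B'}\}$. The helper finds the first index $J$ with $\langle v_J,\theta\rangle\ge b$ and sends its label.

Write $v_J=b'\theta+\sqrt{1-b'^2}\,\xi$. The vector $\xi$ is uniform on the unit sphere of $\theta^\perp$ and independent of $(b',z_0)$. In both cases $Db^2/\ln D\to\infty$. For fixed $\gamma>0$, Lemma 7 gives

$$\mathbb P\{b'\ge(1+\gamma)b\}\le2D\exp\{-\gamma b^2(D-1)\}\to0.$$

Together with $(1-b'^2)/b^2\le1/k$ and $\mathbb E\xi_e^2\le1/(D-1)$, this shows that $z_1=v_J/b$ is a probe of strength $k$. Moreover,

$$|\langle z_0^\perp,z_1^\perp\rangle|=O_P(D^{-1/2})\,\|z_0^\perp\|\,\|z_1^\perp\|.$$

Hence $(hz_0+kz_1)/(h+k)$ is a probe of strength $h+k$, with the third condition following by convexity. It remains to recover $J$ with probability tending to one.

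**Decoding in (ii).** Take $1+k=4^{\beta'}D^{-4/D}$ and choose the first index with the received label. The error probability is at most $2^{-B'}\mathbb EJ=2^{-B'}/\mathrm{cap}(b)\le2/D$.

**Decoding in (iii).** Choose the first index $j$ with the received label and $\langle v_j,z_0\rangle\ge(1-\gamma)b$. Since $\langle v_J,z_0\rangle=b+o_P(1)$, the true index passes with probability tending to one.

Put $g=(1-\gamma)b/\|z_0\|$. Given $z_0$, the expected number of earlier indices passing both tests is at most

$$2^{-B'}\frac{\mathrm{cap}(g)}{\mathrm{cap}(b)}\le2D\,2^{-B'}\left\{\frac{(1-g^2)_+}{1-b^2}\right\}^{(D-1)/2}.\tag{11}$$

By (10), $g^2\ge(1-\gamma)^2b^2h/(1+h)-o_P(1)$. Also

$$\frac{1-b^2h/(1+h)}{1-b^2}=1+\frac k{1+h},$$

and the limit of this quantity is strictly below that of $4^{\beta'}$. For small $\gamma$, (11) therefore tends to zero in probability. □

### E.3 From a probe to an estimator

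Let $z$ be a probe built as above, with $h/(1+h)\asymp\mathcal E_B$. It is independent of the window data and the set-aside snapshots. Put $V=\sigma^2(1+1/h)$ and $r_h=V/s^2\asymp r$. We construct an estimator with risk arbitrarily close to $c_*r_h$.

**Calibration.** Let $V_1,V_2$ be the variances of $\langle z,Y_t\rangle$ in the two regimes, given $z$. By (5) and (10),

$$V_j\le\sigma^2\|z\|^2\le(1+o_P(1))V,\qquad |V_1-V_2|\le s\sum_ez_e^2|\theta_e|=O_P(s)=o_P(V).$$

Let $\widehat\mu$ be the mean projection over the $2H$ set-aside snapshots. Let $\widehat V$ be the sample variance of the projections of the first $H$. Since $H/r\to\infty$, we have $\widehat\mu=\langle z,p_1+p_2\rangle/2+o_P(s)$. The fourth central moment of a projection is $O_P(V^2/\rho)$ and $\rho H\to\infty$, so $\widehat V=V_1+o_P(V)$.

For $t$ in the window, draw independent standard normals $G_t$ and put

$$L_t=\frac sV\left\{\langle z,Y_t\rangle-\widehat\mu+(V-\widehat V)_+^{1/2}G_t\right\}.$$

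Given $(z,\widehat\mu,\widehat V)$, these scores are independent. Their means are $\mp(1+o_P(1))/(2r_h)$ before and after the change, and their variances are $(1+o_P(1))/r_h$. Each centered edge summand is bounded by $s\|z\|/V=O_P((\rho r)^{-1/2})=o_P(1)$.

**Limit law.** Give each location $k$ in the window a weight proportional to $\exp(-\sum_{t\le k}L_t)$, and let $\tau^\circ$ be the weighted median. Normalize the weight at $\tau$ to one. By the Lindeberg functional limit theorem, the weights at $\tau+\lfloor r_ht\rfloor$ converge in law to $Z(t)$ on compact sets.

By the Hájek–Rényi inequality, with probability at least $1-C/A-o(1)$, every weight at distance $k\ge Ar_h$ from $\tau$ is at most $\exp\{-k/(4r_h)\}$. These weights then sum to at most $Cr_h\exp(-A/4)$. Letting $A\to\infty$ gives $(\tau^\circ-\tau)/r_h\Rightarrow\zeta$.

**Expected risk.** For fixed $A$, let $\widehat\tau$ be the projection of $\tau^\circ$ onto $[\widetilde\tau-Ar,\widetilde\tau+Ar]$. Then

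$$|\widehat\tau-\tau|\le\min\{|\tau^\circ-\tau|,2Ar\}+2|\widetilde\tau-\tau|\,\mathbf 1\{|\widetilde\tau-\tau|>Ar\}.$$

The limit law and (9) give

$$\mathbb E|\widehat\tau-\tau|\le(c_*+o(1))\,r_h+C'_\varepsilon r/A.\tag{12}$$

### E.4 Allocating the bits

Let $B'=B-\lfloor\varepsilon B\rfloor$ and $\beta'=B'/D$. By concavity, $\mathcal E_{B'}\ge(1-\varepsilon)\mathcal E_B$. The strength $h_*=4^{\beta'}(1+\alpha)-1$ satisfies $h_*/(1+h_*)=\mathcal E_{B'}$.

**Proof of Theorem 5.** Along a subsequence with $B\le D^{1/4}$, (5) gives $\mathcal E_B-\mathcal E_0\le2\beta=o(\mathcal E_B)$, so Lemma 10(i) suffices. Otherwise $B'/\ln D\to\infty$, and we improve that probe in one of three ways.

- If $\alpha$ or $\beta$ tends to infinity, part (ii) gives $h\to\infty$.
- If both limits are finite and one is zero, part (ii) gives $h\sim\alpha+4^{\beta'}-1\sim h_*$.
- If both limits are positive and finite, part (iii) gives $h$ arbitrarily close to $h_*$.

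In every case, $h/(1+h)\asymp\mathcal E_B$ and eventually $h/(1+h)\ge(1-2\varepsilon)\mathcal E_B$. Apply (12), let $A\to\infty$, and then let $\varepsilon\downarrow0$. Together with Appendix D, this proves the theorem. □

**Proof of Theorem 6.** Write $1-a=4^{-\phi\beta_0}$ with $\phi\in[0,1]$. Spend $\lfloor\phi B'\rfloor$ bits on Lemma 10(ii), skipping this step if $\phi=0$. The decoded vector defines a rank-one map that asymptotically retains $a_\varepsilon=1-4^{-\phi(1-\varepsilon)\beta_0}$. The resulting probe has

$$1+h\to\alpha_0+\frac1{1-a_\varepsilon}.$$

If $\phi<1$, spend the remaining bits on Lemma 10(iii). The limit of $1+h$ can then be made arbitrarily close to

$$4^{(1-\phi)(1-\varepsilon)\beta_0}\left(\alpha_0+\frac1{1-a_\varepsilon}\right)=4^{(1-\varepsilon)\beta_0}\{1+(1-a_\varepsilon)\alpha_0\}.$$

For $\phi=1$, the first step already gives this value. As $\varepsilon\downarrow0$, the retained fraction tends to $a$ and $h/(1+h)$ approaches the limit of $\mathcal E_B(a)$. Apply (12) and take a diagonal sequence in $\varepsilon$ and $A$. The matching lower bound is in Appendix D. □
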